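# THRESHOLDING IN ARBITRARY LINEAR TRANSFORMS: SHARP LOWER BOUNDS FOR COURANT ELEMENT $B$-SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karaivanov, Petrushev, and Sharpley showed that functions in the space $B^\alpha_\tau(\mathcal T)$ of a locally regular triangulation are approximated by $n$ Courant elements at the rate $n^{-\alpha}$. Thresholding their linear decomposition gives this rate in $L_p$ for $p<\infty$, but not in the uniform norm. We prove that no other linear transform removes this defect. Let $\alpha\ge1$, $2\le p\le\infty$, and $1/\tau=\alpha+1/p$, and consider the functions in the unit ball of $B^\alpha_\tau(\mathcal T)$ that are continuous and piecewise linear on a level with $N$ triangles. We allow any fixed family of linear functionals of which at most $n$ exceed their thresholds on each such function, and any reconstruction from the retained values. For $n\le c_0N$, the least worst-case $L_p$ error is of exact order $n^{-\alpha}\min\{n,p,\log(N/n)\}$. On the whole space, keeping the $n$ largest terms of a continuous linear expansion loses at least one full order in the uniform norm. In contrast, a rounding argument gives $n$-term error at most $12n^{-\alpha}$ on the same ball, and at most $(n+1)^{-\alpha}$ when $p=\infty$.

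*2020 Mathematics Subject Classification.* Primary 41A25, 41A46; Secondary 41A17, 65D07.

*Key words and phrases.* Nonlinear $n$-term approximation, Courant elements, thresholding, uniform norm, lower bounds, discrepancy.

## 1. INTRODUCTION

A common way to compress a surface is to apply a linear transform and discard the small coefficients. For elevation data one also wants a guaranteed error at every point, and this is where the method runs into trouble: discarded terms from many scales may add up at one location. It is natural to hope that a better transform, perhaps a very redundant one with a more careful reconstruction, would prevent the accumulation. Our main purpose is to show that it cannot, and to determine the exact loss.

We work in the setting of Karaivanov, Petrushev, and Sharpley [8]. A locally regular multilevel triangulation $\mathcal T$ generates Courant elements $\varphi_\theta$ and a linear decomposition $f=\sum b_\theta(f)\varphi_\theta$. The space $B^\alpha_\tau(\mathcal T)$, $1/\tau=\alpha+1/p$, consists of the functions for which the $L_p$-norms of these terms form an $\ell_\tau$ sequence. For $p<\infty$, the $n$ largest terms give error $O(n^{-\alpha})$. Remark 3.3 of [8] points out that the constant is unbounded as $p\to\infty$. The "trim and cut" and "push the error" algorithms of that paper, which modify the coefficients, recover the rate $n^{-\alpha}$ for $p=\infty$ and $\alpha\ge1$. The first goes back to [3], and the second was extended in [2].

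We have two goals. The first is to find how well thresholding can do when the decomposition may be replaced by any linear transform. Let $\alpha\ge1$ and $2\le p\le\infty$. Let $U_J$ be the set of functions in the unit ball of $B^\alpha_\tau(\mathcal T)$ that are continuous and piecewise linear on level $J$, and let $N$ be the number of triangles of that level. Denote by $t_n(U_J)_p$ the least worst-case error of a scheme that applies fixed linear functionals, retains the values above fixed thresholds, never retains more than $n$ values on $U_J$, and reconstructs by an arbitrary map. We prove that
$$
t_n(U_J)_p\approx n^{-\alpha}\min\Big\{n,\ p,\ \log\frac Nn\Big\},\qquad 1\le n\le c_0N. \tag{1.1}
$$
The constants do not depend on $n$, $p$, or $J$. In the uniform norm every such scheme therefore loses the factor $\min\{n,\log(N/n)\}$, which on the whole unit ball is a full power of $n$. The decomposition of [8] attains (1.1), so it is optimal for thresholding among all linear transforms. For $\alpha>1$ the same result holds for thresholding of overlapping blocks in arbitrary norms.

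We deduce corresponding statements on the whole space for the rule that keeps the $n$ largest terms of a fixed continuous linear expansion. For finite $p$, the constant in its Jackson estimate is at least $cp$. For $p=\infty$ and each $\gamma>\alpha-1$, it misses the rate $n^{-\gamma}$ for some $f\in B^\alpha_\tau(\mathcal T)$.

The second goal is to show that the extra factor in (1.1) is due entirely to thresholding. For the same $\alpha$ and $p$, we prove the Jackson estimate for best $n$-term approximation with constant $12$, and with constant $1$ if $p=\infty$. The latter replaces the constant $(6N_0^3)^\alpha$ of [8, Theorem 3.11], where $N_0$ bounds the valence. In terms of coefficients, these estimates hold for every nested sequence of conforming triangulations.

Several earlier results are related to (1.1). Thresholding in the univariate Haar basis is near best in $L_p$ for $1<p<\infty$ [14]. The closest negative result known to us is the theorem of Dilworth, Kalton, and Kutzarova [4] that $C[0,1]$ has no quasi-greedy basis. It concerns bases and arbitrary continuous functions, and gives no rate on a smoothness class. Lower bounds for best $n$-term approximation from arbitrary orthonormal systems, as in [9], do not separate thresholding from best approximation. Recent lower bounds for factorizations of the prefix-sum matrix [1], [10] also allow arbitrary linear transforms, but they concern norm bounds and linear reconstruction. In (1.1) only the number of retained values is restricted.

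The proof uses three ideas from elsewhere. The exhaustion argument behind Nikishin's theorem [13] turns the restriction on that number into a weak type inequality. The test functions form a mistake tree in the sense of Littlestone [11]. The usual Hilbert space argument for such trees yields the square root of the depth (see [6]). To get the depth itself we use exponential weights, as in online regression [15], [5]. Our Jackson estimates use the rounding procedure of Lovász, Spencer, and Vesztergombi [12].

The paper is organized as follows. Section 2 contains the definitions. In §3 we prove (1.1), and in §4 we treat selection of the $n$ largest terms. The Jackson estimates are in §5, and §6 discusses the scope of the results. A finite-dimensional lemma needed in §3 is proved in the Appendix.

Unless stated otherwise, $c,c_0,c_1,\dots$ are positive constants depending only on $\alpha$ and the parameters of $\mathcal T$, and $c$ may change from line to line. We write $A\approx B$ when $A/B$ lies between two such constants.

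## 2. PRELIMINARIES

**2.1. Triangulations.** Let $E\subset\mathbb R^2$ be a compact polygonal domain whose boundary does not touch itself. A triangulation of $E$ is *conforming* if any two of its closed triangles are disjoint or meet in a common vertex or edge. Let $\mathcal T_0,\mathcal T_1,\dots$ be conforming triangulations of $E$, each refining the preceding one, and put $\mathcal T:=\bigcup_j\mathcal T_j$.

We write $\mathcal S_j$ for the space of continuous piecewise linear functions on $\mathcal T_j$. Each vertex of $\mathcal T_j$ has a *cell* $\theta$, the union of the triangles of $\mathcal T_j$ containing it. It also has a *Courant element* $\varphi_\theta\in\mathcal S_j$, equal to $1$ at this vertex and to $0$ at the others. The cells of level $j$ form the set $\Theta_j$, and $\Theta:=\bigcup_j\Theta_j$. Cells with different central vertices or levels count as different indices.

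Following [7], [8], we call $\mathcal T$ *locally regular* if there are constants $M_0$, $N_0$, $0<r<\rho<1$, and $\delta>0$ such that:

- (a) every triangle has between $2$ and $M_0$ children;
- (b) at most $N_0$ triangles of one level share a vertex;
- (c) $r|\Delta|\le|\Delta'|\le\rho|\Delta|$ for each child $\Delta'$ of $\Delta$;
- (d) $|\Delta'|\ge\delta|\Delta''|$ whenever $\Delta'$ and $\Delta''$ have the same level and meet.

These constants and $\#\mathcal T_0$ are the parameters of $\mathcal T$. Local regularity is assumed everywhere except in §5.

**2.2. $B$-spaces.** Throughout the paper,
$$
\alpha\ge1,\qquad 2\le p\le\infty,\qquad 1/\tau:=\alpha+1/p .
$$
Thus $(\alpha+\frac12)^{-1}\le\tau\le1$.

The quasi-interpolants of [8, §2.2] are linear projectors onto $\mathcal S_j$ of the form
$$
Q_jf=\sum_{\theta\in\Theta_j}\langle f,\tilde\varphi_\theta\rangle\varphi_\theta,\qquad \operatorname{supp}\tilde\varphi_\theta\subset\theta,\quad \|\tilde\varphi_\theta\|_\infty\le c/|\theta| .
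$$
They converge strongly to the identity in $L_p(E)$, or in $C(E)$ if $p=\infty$ [8, Lemma 2.5]. Put $Q_{-1}:=0$ and define $b_\theta(f)$ by $Q_jf-Q_{j-1}f=\sum_{\theta\in\Theta_j}b_\theta(f)\varphi_\theta$. The space $B:=B^\alpha_\tau(\mathcal T)$ consists of all $f\in L_p(E)$, continuous if $p=\infty$, such that
$$
\|f\|_B:=\Big(\sum_{\theta\in\Theta}\big(|b_\theta(f)|\,|\theta|^{1/p}\big)^\tau\Big)^{1/\tau}<\infty .
$$
This is the norm (3.2) of [8]. Since $\tau\le1$, the functional $\|\cdot\|_B^\tau$ is subadditive and $\|f\|_p\le\|f\|_B$. The space $B$ is complete by Fatou's lemma.

We need the following estimate with a constant independent of $p$.

**Lemma 2.1.** *For every $\theta\in\Theta$ we have $\|\varphi_\theta\|_B\le c|\theta|^{1/p}$.*

*Proof.* Let $\theta\in\Theta_k$. The coefficients of $\varphi_\theta$ vanish at levels above $k$. Fix a triangle of $\mathcal T_k$ in $\theta$, and let $\Delta_j$ be its ancestor at level $j\le k$. The triangles of $\mathcal T_j$ that meet $\Delta_j$ cover $\theta$. Hence $Q_j\varphi_\theta$ has a bounded number of terms, their cells have area $\approx|\Delta_j|$, and their coefficients are at most $c|\theta|/|\Delta_j|$ in modulus. The same holds for $Q_{j-1}\varphi_\theta$ rewritten at level $j$. Therefore
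$$
\|\varphi_\theta\|_B^\tau\le c|\theta|^{\tau/p}\sum_{j\le k}\big(|\theta|/|\Delta_j|\big)^{\tau(1-1/p)}\le c|\theta|^{\tau/p}\sum_{j\le k}\rho^{(k-j)\tau/2}\le c|\theta|^{\tau/p}.\qquad\square
$$

We set $U_J:=\{f\in\mathcal S_J:\|f\|_B\le1\}$ and $N:=\#\mathcal T_J$. We also allow $J=\infty$, in which case $U_\infty$ is the unit ball of $B$ and $N=\infty$.

**2.3. Thresholding schemes.** Let $U$ be a subset of a real vector space. A family $\Lambda=(\lambda_i)_{i\in I}$ of linear functionals on the span of $U$ is *$n$-sparse on $U$* if
$$
\#\{i\in I:|\lambda_i(f)|>1\}\le n\qquad\text{for all }f\in U .
$$
The index set is arbitrary, and no continuity or independence is assumed. The thresholds are absorbed into the functionals, so they may vary with $i$. The retained data are
$$
T_\Lambda f:=\{(i,\lambda_i(f)):|\lambda_i(f)|>1\}.
$$
For $U\subset L_p(E)$ we define
$$
t_n(U)_p:=\inf_{\Lambda,D}\ \sup_{f\in U}\|f-D(T_\Lambda f)\|_p .
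$$
Here $\Lambda$ runs over all families that are $n$-sparse on $U$, and $D$ over all maps from the data into $L_p(E)$. Both may depend on $n$, $p$, and $U$. The definition covers hard and soft thresholding in any basis or frame, with any postprocessing.

## 3. THE ERROR OF THE BEST THRESHOLDING SCHEME

**Theorem 3.1.** *Let $\mathcal T$ be locally regular, $\alpha\ge1$, and $2\le p\le\infty$. There is $c_0>0$ such that, for $J\le\infty$ and $1\le n\le c_0N$,*
$$
t_n(U_J)_p\approx n^{-\alpha}\min\{n,p,\log(N/n)\}.
$$
*All constants depend only on $\alpha$ and the parameters of $\mathcal T$.*

We prove the lower estimate in a stronger form, which will be used in §4.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $(\lambda_i)$ be $n$-sparse on $U_J$, and let $\mu_1,\dots,\mu_n$ be any further linear functionals. Then there is $h\in U_J$ such that $|\lambda_i(h)|\le1$ for all $i$, $\mu_1(h)=\dots=\mu_n(h)=0$, and*
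$$
\|h\|_p\ge cn^{-\alpha}\min\{n,p,\log(N/n)\}.
$$

Both $h$ and $-h$ produce empty data, so every reconstruction has error at least $\|h\|_p$ on one of them. Thus Theorem 3.2 implies the lower estimate in Theorem 3.1.

**3.1. The upper estimate.** This is the usual argument for thresholding (compare [7], [8, §3.1]), with attention to the constants. Let $f\in U_J$, and put
$$
\beta_\theta:=|b_\theta(f)||\theta|^{1/p},\qquad\varepsilon:=(2/n)^{1/\tau},\qquad\Gamma:=\{\theta:\beta_\theta\le\varepsilon\}.
$$
Fewer than $n/2$ cells lie outside $\Gamma$. For $\Gamma'\subset\Gamma$, the function $\Phi(\Gamma'):=\sum_{\theta\in\Gamma'}|b_\theta(f)|\mathbb 1_\theta$ majorizes the sum of the corresponding terms of $f$. We estimate it in three ways.

First, the triangle inequality gives
$$
\|\Phi(\Gamma)\|_p\le\sum_{\theta\in\Gamma}\beta_\theta\le\varepsilon^{1-\tau}\le cn^{1-\alpha}. \tag{3.1}
$$
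Second, almost every point lies in three cells of each level, so
$$
\|\Phi(\Gamma\cap\Theta_j)\|_p\le3\varepsilon^{1-\tau/p}\le cn^{-\alpha}. \tag{3.2}
$$
Third, let $p<\infty$. For a finite set $\mathcal M$ of cells, local regularity gives almost everywhere
$$
\sum_{\theta\in\mathcal M}|\theta|^{-1/p}\mathbb 1_\theta\le\frac c{1-\rho^{1/p}}\max_{\theta\in\mathcal M}|\theta|^{-1/p}\mathbb 1_\theta .
$$
The $L_p$-norm of the right side is at most $cp(\#\mathcal M)^{1/p}$. At most $2^kn$ cells satisfy $2^{-k-1}\varepsilon<\beta_\theta\le2^{-k}\varepsilon$. Hence
$$
\|\Phi(\Gamma)\|_p\le cp\sum_{k\ge0}2^{-k}\varepsilon(2^kn)^{1/p}\le cpn^{-\alpha}. \tag{3.3}
$$

Let $j_0$ be the first level with $\#\mathcal T_{j_0}>n/12$. The number of triangles at least doubles from one level to the next. So the levels below $j_0$ contain at most $n/2$ cells, and $J-j_0\le\log_2(12N/n)$.

Threshold the functionals $|\theta|^{1/p}b_\theta(\cdot)$ at $n^{-\alpha-1}$ on the levels below $j_0$, and at $\varepsilon$ on the other levels. At most $n$ terms are retained, and we take their sum. The terms discarded below level $j_0$ contribute at most $n^{-\alpha}$ to the error. By (3.1)–(3.3), the others contribute at most $cn^{-\alpha}\min\{n,p,J-j_0+1\}$. This proves the upper estimate in Theorem 3.1.

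**3.2. A lower estimate in abstract spaces.** In this subsection $X$ is a real vector space with a quasi-norm whose $\tau$-th power is subadditive, and $U$ is its unit ball. Let $\mathcal D_m$ be the set of strings of signs $\pm1$ of length less than $m$, including the empty string.

• **Test trees.** A *test tree of depth $m$* consists of vectors $u_s\in U$, $s\in\mathcal D_m$, and linear functionals $L_\omega$, $\omega\in\{\pm1\}^m$, such that
$$
L_\omega\big(u_{(\omega_1,\dots,\omega_{k-1})}\big)=\omega_k\quad(1\le k\le m),\qquad |L_\omega(u_s)|\le1\quad(s\in\mathcal D_m). \tag{3.4}
$$
We shall find a combination of the vectors along one path, corrected by a few other vectors, on which $L_\omega$ is large and no threshold is exceeded. Two lemmas are needed.

**Lemma 3.3.** *If $(\lambda_i)_{i\in I}$ is $n$-sparse on $U$, then there is $H\subset I$ with $\#H\le2n$ such that*
$$
\#\{i\notin H:|\lambda_i(g)|>1\}\le3n\|g\|^\tau\qquad\text{for all }g\in U. \tag{3.5}
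$$

*Proof.* Start with $H=\emptyset$. As long as (3.5) fails for some $g_\nu\in U$, add to $H$ the set $I_\nu$ of indices counted on its left side. These sets are disjoint, $1\le\#I_\nu\le n$, and $\|g_\nu\|^\tau<\#I_\nu/(3n)$.

Suppose that $\#H$ comes to exceed $2n$, and stop the first time it does. Then $\#H\le3n$, so $\sum_\nu\|g_\nu\|^\tau<1$. Consequently $g=\sum_\nu\pm g_\nu$ belongs to $U$ for every choice of signs.

Choose the signs independently and uniformly. Let $i\in I_\nu$. Whatever the other signs are, at least one value of the $\nu$-th sign gives $|\lambda_i(g)|\ge|\lambda_i(g_\nu)|>1$. The expected number of indices with $|\lambda_i(g)|>1$ is thus at least $\#H/2>n$, a contradiction. Hence the process ends with $\#H\le2n$. $\square$

We state the second lemma in the generality required in §3.4. Let $Y$ be a finite product of normed spaces $Y_i$ of finite dimensions $k_i$. For $a=(a(i))\in Y$, put
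$$
\|a\|_\infty:=\max_i\|a(i)\|,\qquad[a]:=\Big(\sum_ik_i^2\|a(i)\|^2\Big)^{1/2}.
$$
In the present subsection every $Y_i$ is $\mathbb R$, and $[a]$ is the Euclidean norm.

**Lemma 3.4** (Path lemma). *For each $s\in\mathcal D_m$, let $a_s\in Y$ satisfy $[a_s]\le\eta$, and let $z_s\in\mathbb R^d$. Assume that the $z_s$ span $\mathbb R^d$, where $d\ge0$. Then there exist $\omega\in\{\pm1\}^m$, strings $s_1,\dots,s_{m+d}\in\mathcal D_m$ with $s_k=(\omega_1,\dots,\omega_{k-1})$ for $k\le m$, and real numbers $\xi_1,\dots,\xi_{m+d}$ such that*
$$
\sum_{k=1}^{m+d}\xi_k^2\le m,\qquad\sum_{k=1}^{m+d}\xi_kz_{s_k}=0,\qquad\Big\|\sum_{k=1}^{m+d}\xi_ka_{s_k}\Big\|_\infty\le1, \tag{3.6}
$$
*and*
$$
\sum_{k=1}^m\omega_k\xi_k\ge\frac m2-\frac12\log\binom{m+d}d-(m+d)\eta^2. \tag{3.7}
$$

The proof is in the Appendix. It is essential that neither the dimension of $Y$ nor the size of the $z_s$ appears in the conclusion.

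**Proposition 3.5.** *Let $(\lambda_i)$ be $n$-sparse on $U$, and let $\mu_1,\dots,\mu_n$ be linear functionals. Given a test tree of depth $m\ge300n$, there are $h\in U$ and $\omega\in\{\pm1\}^m$ such that $|\lambda_i(h)|\le1$ for all $i$, $\mu_1(h)=\dots=\mu_n(h)=0$, and*
$$
L_\omega(h)\ge\frac m3\,(3m)^{-1/\tau}.
$$

*Proof.* Let $H$ be the set from Lemma 3.3. Put $v_s:=m^{-1/\tau}u_s$ and $\eta_0:=3n/m\le1/100$.

**Step 1** (*Estimate the functionals outside $H$*). If $t\ge1/m$, then $\|v_s/t\|^\tau\le t^{-\tau}/m\le1$. By (3.5),
$$
\#\{i\notin H:|\lambda_i(v_s)|>t\}\le\eta_0t^{-\tau},\qquad t\ge1/m. \tag{3.8}
$$
For $i\notin H$, let $a_s(i):=\lambda_i(v_s)$ if $|\lambda_i(v_s)|>1/m$, and let $a_s(i):=0$ otherwise. By (3.8), all the $a_s$ are supported in one finite set of indices. Also by (3.8), the $j$-th largest entry of $a_s$ has modulus at most $(\eta_0/j)^{1/\tau}\le\eta_0/j$. Hence
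$$
[a_s]\le2\eta_0\le1/50. \tag{3.9}
$$

**Step 2** (*Choose the path*). Let $z_s$ list the values at $v_s$ of the functionals $\lambda_i$, $i\in H$, and $\mu_1,\dots,\mu_n$. These vectors span a space of dimension $d\le3n\le m/100$, which we identify with $\mathbb R^d$. Apply Lemma 3.4 with $\eta=1/50$, and set
$$
g:=\sum_{k=1}^{m+d}\xi_kv_{s_k}.
$$
The function $d\mapsto d\log(e(1+m/d))$ is increasing and bounds $\log\binom{m+d}d$. Thus $\log\binom{m+d}d\le\frac m{100}\log(101e)<0.06m$, and the right side of (3.7) exceeds $0.46m$. By (3.4), (3.6), and the Cauchy–Schwarz inequality,
$$
m^{1/\tau}L_\omega(g)\ge\sum_{k\le m}\omega_k\xi_k-\sum_{k>m}|\xi_k|\ge0.46m-\sqrt{dm}\ge m/3 .
$$

**Step 3** (*Check the thresholds*). Hölder's inequality and (3.6) give $\sum|\xi_k|^\tau\le2m$ and $\sum|\xi_k|\le2m$. In particular, $\|g\|^\tau\le2$. The functionals $\mu_j$ and $\lambda_i$, $i\in H$, vanish on $g$. For $i\notin H$,
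$$
|\lambda_i(g)|\le\Big|\sum_k\xi_ka_{s_k}(i)\Big|+\frac1m\sum_k|\xi_k|\le3 .
$$
Since $3^{1/\tau}\ge3$, the vector $h:=3^{-1/\tau}g$ has all the required properties. $\square$

**3.3. Test trees of Courant elements.** We now prove Theorem 3.2. We may assume that $J$ is finite, since for $J=\infty$ we can restrict the functionals to a sufficiently fine level.

**Step 1** (*Building blocks*). Let $\kappa$ be the least integer with $2^\kappa>3N_0$. A triangle meets at most $3N_0$ triangles of its own level, itself included. Hence each $\Delta\in\mathcal T_j$ contains two disjoint triangles $\Delta^+,\Delta^-\in\mathcal T_{j+\kappa}$. Fix such a pair for every $\Delta$.

Let $w_\Delta\in\mathcal S_{j+\kappa}$ equal $1$ at the vertices of $\Delta^+$, equal $-1$ at the vertices of $\Delta^-$, and vanish at all other vertices. It is a signed sum of six Courant elements. We have $|w_\Delta|\le1$ everywhere and $w_\Delta=\pm1$ on $\Delta^\pm$. Moreover, $w_\Delta$ vanishes on every triangle of level at most $j$ that is disjoint from $\Delta$.

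**Step 2** (*Parameters*). Put $C_1:=900N_0\,\#\mathcal T_0$ and $c_0:=(C_1M_0^\kappa)^{-2}$. Let $\ell_0$ be the largest integer with $C_1M_0^{\kappa\ell_0}\le N/n$. For $n\le c_0N$ we have $\ell_0\ge1$ and $M_0^{\kappa\ell_0}\ge(N/n)^{1/2}$. Define
$$
\ell:=\big\lfloor\min\{n,p,\ell_0\}\big\rfloor,\qquad q:=\lceil300n/\ell\rceil,\qquad m:=q\ell .
$$
Then
$$
\ell\ge c\min\{n,p,\log(N/n)\},\qquad300n\le m\le301n. \tag{3.10}
$$
Since $N\le M_0^J\#\mathcal T_0$, we have $\kappa\ell\le J$. Level $J-\kappa\ell$ has at least $NM_0^{-\kappa\ell}\ge900N_0n$ triangles. Since $q\le300n$, it contains $q$ pairwise disjoint triangles $R_1,\dots,R_q$.

**Step 3** (*The tree*). Divide each sign string into consecutive groups of length $\ell$. The $\nu$-th group prescribes a descent from $R_\nu$, in which the sign $\pm1$ takes us from the current triangle $\Delta$ to $\Delta^\pm$.

Suppose that $s$ has length $(\nu-1)\ell+k$ with $0\le k<\ell$. Let $\Delta_s$ be the triangle reached from $R_\nu$ by its last $k$ signs, and put
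$$
u_s:=c_1|R_\nu|^{-1/p}w_{\Delta_s}\in\mathcal S_J .
$$
The six cells involved have area at most $c|R_\nu|$. By Lemma 2.1, we can fix $c_1$ so that every $u_s$ lies in $U_J$.

For $\omega\in\{\pm1\}^m$, let $F_\nu\in\mathcal T_J$ be the triangle reached from $R_\nu$ by the whole $\nu$-th group of $\omega$, and put
$$
L_\omega(f):=c_1^{-1}\sum_{\nu=1}^q\frac{|R_\nu|^{1/p}}{|F_\nu|}\int_{F_\nu}f .
$$
The properties of $w_\Delta$ in Step 1 give (3.4). Since $\ell\le p$, we also have $(|R_\nu|/|F_\nu|)^{1/p}\le r^{-\kappa\ell/p}\le r^{-\kappa}$. Hölder's inequality therefore yields
$$
|L_\omega(f)|\le c\sum_{\nu=1}^q\|f\|_{L_p(F_\nu)}\le cq^{1-1/p}\|f\|_p .
$$

**Step 4** (*Conclusion*). Let $h$ be given by Proposition 3.5 with $X=\mathcal S_J$. Then
$$
\|h\|_p\ge cq^{1/p-1}m^{1-1/\tau}=c\,\ell^{1-1/p}m^{-\alpha}\ge c\,\ell\,m^{-\alpha},
$$
because $\ell\le p$ implies $\ell^{1/p}\le2$. In view of (3.10), this proves Theorem 3.2 and completes the proof of Theorem 3.1. $\square$

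**3.4. Block thresholding.** One might try to detect an accumulation of small coefficients by testing them in groups. To model this, let each $\lambda_i$ be a linear map into a normed space $Y_i$ of finite dimension $k_i\ge1$. The vector $\lambda_i(f)$ is retained when its norm exceeds $1$, at cost $k_i$. The blocks may overlap, and their sizes and norms are arbitrary. We call the family $n$-sparse on $U_J$ if the total cost is at most $n$ for every $f\in U_J$.

**Theorem 3.6.** *If $\alpha>1$, then Theorem 3.1 remains true, with other constants, when the infimum defining $t_n$ is taken over all $n$-sparse families of blocks.*

*Proof.* Only the lower estimate needs proof. Replace absolute values by norms, and count each index $i$ with multiplicity $k_i$. The proof of Lemma 3.3 is unchanged, and (3.8) follows for this weighted count.

Fix $s$. Let $t_1\ge t_2\ge\cdots$ be the norms of the nonzero blocks of $a_s$, let $k_1,k_2,\dots$ be their dimensions, and put $K_j:=k_1+\dots+k_j$. By (3.8), $t_j\le(\eta_0/K_j)^{1/\tau}\le\eta_0K_j^{-\alpha}$. Hence
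$$
[a_s]^2=\sum_jk_j^2t_j^2\le\eta_0^2\sum_jk_jK_j^{1-2\alpha}\le\eta_0^2\sum_{\nu\ge1}\nu^{1-2\alpha}.
$$
The series converges. Thus $[a_s]\le1/50$ whenever $m\ge C_\alpha n$, for a suitable integer $C_\alpha\ge300$.

The blocks indexed by $H$ have total dimension at most $2n$. Steps 2 and 3 of the proof of Proposition 3.5 therefore apply unchanged. So does §3.3, with $300$, $301$, and $900$ replaced by $C_\alpha$, $C_\alpha+1$, and $3C_\alpha$. $\square$

## 4. SELECTION OF THE $n$ LARGEST TERMS

The "threshold" algorithm of [8] keeps a prescribed number of terms, so its effective threshold depends on $f$. We now show that this rule meets the same obstruction, with no sparsity assumption on the transform.

Let $(\lambda_i)_{i\ge1}$ be continuous linear functionals on $B$ such that $\lambda_i(f)\to0$ for each $f$, and let $\psi_i\in L_p(E)$ have norm one. Arrange the terms $\lambda_i(f)\psi_i$ by nonincreasing norm, breaking ties in any way. Let $G_nf$ be the sum of the first $n$ terms.

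**Theorem 4.1.** *Let $\mathcal T$ be locally regular and $\alpha\ge1$. Every such system $(\lambda_i,\psi_i)$ has the following properties.*

(a) *If $2\le p<\infty$ and $\|f-G_nf\|_p\le An^{-\alpha}\|f\|_B$ for all $f\in B$ and $n\ge1$, then $A\ge cp$.*

(b) *If $p=\infty$ and $\gamma>\alpha-1$, then there is $f\in B$ with $\sup_nn^\gamma\|f-G_nf\|_\infty=\infty$.*

Both statements are sharp. For the decomposition $f=\sum b_\theta(f)\varphi_\theta$, estimates (3.1) and (3.3) give $\|f-G_nf\|_p\le cn^{-\alpha}\min\{n,p\}\|f\|_B$.

Let $\lambda_n^*(f)$ be the $n$-th largest of the numbers $|\lambda_i(f)|$, and put $\zeta_n:=\sup_{f\in U_\infty}\lambda_n^*(f)$. By the uniform boundedness principle, the $\lambda_i$ are equicontinuous on $B$. Hence each $\lambda_n^*$ is continuous and each $\zeta_n$ is finite.

Call $k$ a *gap* of $f$ if $\lambda_k^*(f)>\lambda_{k+1}^*(f)$. In that case $k$ is a gap of every function near $f$, and $G_k$ is continuous at $f$.

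**Lemma 4.2.** *Suppose that $\zeta_n>0$ for all $n$ and $\zeta_n=O(n^{-\gamma})$ for some $\gamma>0$. Let $f_0\in B$, put $R:=\|f_0\|_B$, and let $K$ be a positive integer with $K^\gamma>R+2$. Then for infinitely many $n$ there are functions $f_+,f_-$ with a common gap $k\ge n$ such that*
$$
\|f_\pm-f_0\|_B^\tau\le2,\qquad G_kf_+=G_kf_-,\qquad\|f_+-f_-\|_p\ge c(Kn)^{-\alpha}\min\{n,p\}.
$$

*Proof.* Infinitely many $n$ satisfy $(R+2)\zeta_{2Kn}<\zeta_{2n}$. Otherwise, for some $n$ and all $j$ we would have $\zeta_{2K^jn}\ge(R+2)^{-j}\zeta_{2n}$, contrary to the assumed decay.

Fix such an $n$ and put $t:=\zeta_{2Kn}$. The family $(\lambda_i/t)$ is $2Kn$-sparse on $U_\infty$. Choose $g\in U_\infty$ with $\lambda_{2n}^*(g)>(R+2)t$. For each $i$, one of the two numbers $|\lambda_i(f_0\pm g)|$ is at least $|\lambda_i(g)|$. Hence one of the functions $f_0\pm g$, which we call $f_1$, has at least $n$ coefficients of modulus greater than $(R+2)t$. Let $k$ be the number of these coefficients.

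The set
$$
H:=\{i:|\lambda_i(g)|>t\ \text{ or }\ |\lambda_i(f_0)|>Rt\}
$$
has at most $4Kn$ elements. Apply Theorem 3.2 with $J=\infty$ and with $4Kn$ in place of $n$. It gives $h\in U_\infty$ such that $|\lambda_i(h)|\le t$ for all $i$, $\lambda_i(h)=0$ for $i\in H$, and $\|h\|_p\ge c(Kn)^{-\alpha}\min\{n,p\}$.

Put $f_\pm:=f_1\pm h$. The functions $f_1,f_+,f_-$ have the same coefficients on $H$, and their other coefficients have modulus at most $(R+2)t$. Thus $k$ is a gap of both $f_+$ and $f_-$, and their $k$ largest terms coincide. $\square$

*Proof of Theorem 4.1.* In both parts we may assume that $G_nf\to f$ for every $f\in B$. Then infinitely many $\lambda_i$ are nonzero, since otherwise all of them would vanish on some $f\ne0$. A real vector space is not a finite union of proper subspaces, so $\zeta_n>0$ for all $n$. We shall also use the identity
$$
\lambda_{n+1}^*(f)=\|G_{n+1}f-G_nf\|_p. \tag{4.1}
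$$

(a) By (4.1), $\zeta_{n+1}\le2An^{-\alpha}$. Apply Lemma 4.2 with $f_0=0$, $\gamma=\alpha$, and $K=3$. For some $n\ge p$ we obtain
$$
cpn^{-\alpha}\le\|f_+-G_kf_+\|_p+\|f_--G_kf_-\|_p\le2^{1+1/\tau}An^{-\alpha}.
$$

(b) Suppose that $\|f-G_nf\|_\infty=O(n^{-\gamma})$ for every $f\in B$. Let $\mathcal F_M$ be the set of all $f$ such that $\lambda_k^*(f)\le Mk^{-\gamma}$ for every $k$, and $\|f-G_kf\|_\infty\le Mk^{-\gamma}$ for every gap $k$ of $f$. These sets are closed, and by (4.1) they cover $B$. Also $t\mathcal F_M=\mathcal F_{tM}$ for $t>0$. Baire's theorem and a dilation give $M$ and $f_0$ with
$$
\{f:\|f-f_0\|_B^\tau\le2\}\subset\mathcal F_M .
$$
Each element of $U_\infty$ is then a difference of two elements of $\mathcal F_M$, and so $\zeta_{2n-1}\le2Mn^{-\gamma}$. Since $\gamma>0$, Lemma 4.2 applies. It gives
$$
cK^{-\alpha}n^{1-\alpha}\le\|f_+-f_-\|_\infty\le2Mn^{-\gamma}
$$
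for a fixed $K$ and infinitely many $n$. This contradicts $\gamma>\alpha-1$. $\square$

## 5. JACKSON ESTIMATES WITH ABSOLUTE CONSTANTS

In this section $(\mathcal T_j)$ is any nested sequence of conforming triangulations. No condition on valences, areas, or numbers of children is imposed. Let $\sigma_n(f)_p$ be the error of best $L_p$ approximation to $f$ by combinations of at most $n$ Courant elements.

Enumerate $\Theta$ in order of nondecreasing level. Call a finitely supported sequence $\chi\in\{0,\pm1\}^\Theta$ *balanced* if every partial sum of $\sum\chi_\theta\varphi_\theta$ has uniform norm at most $1$.

**Lemma 5.1.** *Every finite subset of $\Theta$ is the support of a balanced sequence.*

*Proof.* Choose the signs in order. When $\theta\in\Theta_j$ is reached, the current sum $S$ belongs to $\mathcal S_j$, and $\|S\|_\infty\le1$ by induction. Adding $\pm\varphi_\theta$ changes the value at only one vertex $v$ of $\mathcal T_j$. Choose the sign so that $|S(v)\pm1|\le1$. The new sum is bounded by $1$ at all vertices of $\mathcal T_j$, and hence everywhere. $\square$

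We combine this lemma with the rounding procedure of [12]. The freedom to reverse all the signs controls the number of terms.

**Lemma 5.2.** *Let $f=\sum b_\theta\varphi_\theta$ be a finite sum, let $0<\varrho\le1$, and let $\varepsilon>0$. Put $\varepsilon_k:=2^{-k}\varepsilon$. There are sequences $d^k\in(\varepsilon_k\mathbb Z)^\Theta$, $k\in\mathbb Z$, supported in $\operatorname{supp}b$, such that $(d^k-d^{k-1})/\varepsilon_k$ is balanced and supported in $\operatorname{supp}d^k$, and*
$$
\|d^k\|_{\ell_\varrho}\le\|b\|_{\ell_\varrho},\qquad\Big\|f-\sum_\theta d^k_\theta\varphi_\theta\Big\|_\infty\le\varepsilon_k .
$$
*In particular, $d^k$ has at most $(\|b\|_{\ell_\varrho}/\varepsilon_k)^\varrho$ nonzero entries.*

*Proof.* Fix $K$, and obtain $d^K$ by rounding $b$ toward zero to multiples of $\varepsilon_K$. Given $d^k$, let $\chi$ be a balanced sequence whose support is the set where $d^k_\theta$ is an odd multiple of $\varepsilon_k$. Both sequences $d^k\pm\varepsilon_k\chi$ have entries in $\varepsilon_{k-1}\mathbb Z$. On the support of $\chi$ we have $|d^k_\theta|\ge\varepsilon_k$, so the concavity of $t^\varrho$ on $[0,\infty)$ gives
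$$
\tfrac12\|d^k+\varepsilon_k\chi\|_{\ell_\varrho}^\varrho+\tfrac12\|d^k-\varepsilon_k\chi\|_{\ell_\varrho}^\varrho\le\|d^k\|_{\ell_\varrho}^\varrho .
$$
Let $d^{k-1}$ be one of the two sequences with the smaller norm. This defines $d^k$ for all $k\le K$, and $\|d^k-b\|_{\ell_\infty}\le\varepsilon_k$.

For each $k$, the sequence $d^k$ belongs to a finite set independent of $K$. A diagonal argument as $K\to\infty$ therefore gives sequences with the same properties for all $k\in\mathbb Z$. They tend to $b$ as $k\to\infty$. Summing the balanced differences, we find that the uniform error at stage $k$ is at most $\sum_{j>k}\varepsilon_j=\varepsilon_k$. $\square$

**Theorem 5.3** (Jackson estimate). *Let $\alpha\ge1$ and $2\le p\le\infty$. Suppose that $f=\sum b_\theta\varphi_\theta$, where $\sum(|b_\theta||\theta|^{1/p})^\tau\le1$. Then, for every $n\ge1$,*
$$
\sigma_n(f)_p\le
\begin{cases}
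(n+1)^{-\alpha},&p=\infty,\\
12\,n^{-\alpha},&2\le p<\infty.
\end{cases}
$$

*Proof.* The series converges absolutely in $L_p$, so we may assume that it is finite.

If $p=\infty$, apply Lemma 5.2 with $\varrho=\tau$ and any $\varepsilon>(n+1)^{-\alpha}$. The sequence $d^0$ has fewer than $n+1$ nonzero entries and gives error at most $\varepsilon$.

Now let $p<\infty$. Put $\varepsilon:=n^{-1/\tau}$ and $\beta_\theta:=|b_\theta||\theta|^{1/p}$. Keep all terms with $\beta_\theta>\varepsilon$. For $k\in\mathbb Z$, let $f_k$ be the sum of the remaining terms with $2^{-k}<|\theta|^{1/p}\le2^{1-k}$. Let $\nu_k$ be the sum of $|b_\theta|/(2^k\varepsilon)$ over these terms. Then
$$
\#\{\theta:\beta_\theta>\varepsilon\}+\sum_k\nu_k\le\sum_\theta\min\{1,\beta_\theta/\varepsilon\}\le\sum_\theta(\beta_\theta/\varepsilon)^\tau\le n. \tag{5.1}
$$

Apply Lemma 5.2 to $f_k$ with $\varrho=1$ and tolerance $2^k\varepsilon$. We obtain a sum $S_k$ of at most $\nu_k$ terms. It uses only cells occurring in $f_k$, and the $\ell_1$-norm of its coefficients does not exceed that of $f_k$. Hence $g_k:=|f_k-S_k|/(2^k\varepsilon)$ satisfies
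$$
0\le g_k\le1,\qquad\int_Eg_k\le2\nu_k2^{(1-k)p}.
$$
Define $W:=(\sum_k2^{kp}g_k)^{1/p}$. By (5.1), $\|W\|_p\le2(2n)^{1/p}$. Since $p\ge2$, we have $g_k\le\min\{1,(2^{-k}W)^2\}$. Splitting the sum at $2^k=W$ gives $\sum_k2^kg_k\le4W$ pointwise. Therefore
$$
\Big\|\sum_k(f_k-S_k)\Big\|_p\le8\varepsilon(2n)^{1/p}\le12n^{-\alpha}.
$$
By (5.1), the kept terms and the sums $S_k$ together use at most $n$ Courant elements. $\square$

*Remark 5.4.* Let $p=\infty$, and let $f$ be a finite sum as in Theorem 5.3. Lemma 5.2 with $\varrho=\tau$ gives an expansion
$$
f=\sum_k\sum_\theta\varepsilon_k\chi^k_\theta\varphi_\theta,
$$
where $\chi^k$ is balanced and has at most $\varepsilon_k^{-\tau}$ nonzero entries. An element may occur more than once. The nonzero terms, as written, are in order of nonincreasing norm. If the $n$-th of them belongs to group $k$, then $n\le c\varepsilon_k^{-\tau}$, and the $n$-th partial sum has error at most $3\varepsilon_k\le cn^{-\alpha}$. Here $c$ depends only on $\alpha$. Thus selection of the largest terms, with ties broken from coarse to fine, does give the rate $n^{-\alpha}$ on finite sums once the decomposition may depend nonlinearly on $f$.

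## 6. CONCLUDING REMARKS

For $\alpha\ge1$ and $p\ge2$, our results locate the difficulty of uniform approximation in [8]. By Theorem 5.3, the Jackson constant for Courant elements does not deteriorate with $p$, with the number of levels, or with the geometry of the triangulation. By Theorems 3.1 and 4.1, the constant for thresholding does deteriorate with $p$, and changing the linear transform can gain only a bounded factor.

Theorem 3.2 also covers schemes that take $n$ further exact linear measurements after thresholding, even if these are chosen adaptively. One takes for $\mu_1,\dots,\mu_n$ the functionals that the scheme would choose for $f=0$. Moreover, Proposition 3.5 makes no reference to triangulations, so it applies to any smoothness space of the type considered in §3.2 that contains test trees.

Several questions remain open. Our lower bounds concern deterministic schemes with one round of thresholding. They do not cover random transforms, or repeated thresholding with functionals chosen from earlier outcomes. We have not treated $\alpha<1$ or $p<2$, and the block result is not proved for $\alpha=1$. Finally, we do not claim that the numerical constants in Theorem 5.3 are best possible.

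## APPENDIX. PATH LEMMA

We prove Lemma 3.4. The numbers $\xi_k$ will be the residuals of a penalized least squares fit to the signs $\omega_k$, and an averaging argument will provide a path on which the fit is poor. When $d=0$ and the $Y_i$ are one-dimensional, estimate (A.2) below is a form of the exponential weights bounds for online regression; compare [5], [15]. The unbounded vectors $z_s$ are handled by adjoining $d$ of them that span the largest volume, as in the construction of an Auerbach basis.

**Step 1** (*Normalization*). Choose $s_{m+1},\dots,s_{m+d}\in\mathcal D_m$ to maximize $|\det(z_{s_{m+1}},\dots,z_{s_{m+d}})|$. After a linear change of coordinates, these vectors form the standard basis of $\mathbb R^d$. Every determinant formed from $d$ of the vectors $z_s$ then has modulus at most $1$. If $d=0$, the variable $y$ below is absent and determinants are read as $1$.

For $x=(x_i)\in Y^*$, put $|x|:=\sum_i\|x_i\|_{Y_i^*}$. This is the norm dual to $\|\cdot\|_\infty$. Normalize the Lebesgue measures on $Y^*$ and $\mathbb R^d$ so that
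$$
\int_{Y^*}e^{-|x|}\,dx=1,\qquad\int_{\mathbb R^d}e^{-y\cdot y/2}\,dy=1 .
$$
For $\omega\in\{\pm1\}^m$, set $s_k:=(\omega_1,\dots,\omega_{k-1})$ for $k\le m$, and set $\omega_k:=0$ for $k>m$. Define
$$
P_k(x,y):=\langle x,a_{s_k}\rangle+y\cdot z_{s_k},\qquad
\Psi_\omega(x,y):=|x|+\frac12\sum_{k=1}^{m+d}\big(\omega_k-P_k(x,y)\big)^2,
$$
and let $Z_\omega:=\iint e^{-\Psi_\omega}\,dx\,dy$.

**Step 2** (*A path with small $Z_\omega$*). For every real $t$,
$$
\tfrac12\big(e^{-(1-t)^2/2}+e^{-(1+t)^2/2}\big)=e^{-1/2}e^{-t^2/2}\cosh t\le e^{-1/2}.
$$
Fix $(x,y)$. For $k\le m$, the number $P_k(x,y)$ depends only on $\omega_1,\dots,\omega_{k-1}$. For $k>m$ it does not depend on $\omega$. Averaging successively over $\omega_m,\omega_{m-1},\dots,\omega_1$, we get
$$
2^{-m}\sum_\omega e^{-\Psi_\omega(x,y)}\le e^{-m/2}\exp\Big(-|x|-\frac12\sum_{j=1}^d\big(y_j+\langle x,a_{s_{m+j}}\rangle\big)^2\Big).
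$$
The last exponential has integral $1$, as one sees by integrating first in $y$. Hence some $\omega$ satisfies
$$
Z_\omega\le e^{-m/2}. \tag{A.1}
$$
We fix this $\omega$ and write $\Psi:=\Psi_\omega$.

**Step 3** (*A lower estimate for the minimum*). The function $\Psi$ is convex. It tends to infinity at infinity, because of the term $|x|$ and the last $d$ squares. Let its minimum $\Psi^*$ be attained at $(x^*,y^*)$. The triangle inequality and the parallelogram identity give
$$
\tfrac12\Psi(x^*+x,y^*+y)+\tfrac12\Psi(x^*-x,y^*-y)\le\Psi^*+|x|+\frac12\sum_kP_k(x,y)^2 .
$$
Lebesgue measure is invariant under translations and reflections, and the exponential is convex. Therefore
$$
Z_\omega\ge e^{-\Psi^*}\iint\exp\Big(-|x|-\frac12\sum_kP_k(x,y)^2\Big)\,dy\,dx .
$$

For fixed $x$, the sum $\sum_kP_k(x,y)^2$ is a quadratic polynomial in $y$ whose leading part has the positive definite matrix $V:=\sum_kz_{s_k}z_{s_k}^{\mathsf T}$. Its minimum is at most its value at $y=0$. Completing the square gives
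$$
\int\exp\Big(-\frac12\sum_kP_k(x,y)^2\Big)dy\ge(\det V)^{-1/2}\exp\Big(-\frac12\sum_k\langle x,a_{s_k}\rangle^2\Big).
$$
By the Cauchy–Binet formula and Step 1, $\det V\le\binom{m+d}d$.

Under the probability measure $e^{-|x|}dx$, the components $x_i$ are independent and symmetric. The norm of $x_i$ has density proportional to $t^{k_i-1}e^{-t}$, so its second moment is $k_i(k_i+1)\le2k_i^2$. Consequently
$$
\int\langle x,a_s\rangle^2e^{-|x|}dx\le2[a_s]^2\le2\eta^2 .
$$
Jensen's inequality now yields $Z_\omega\ge e^{-\Psi^*}\binom{m+d}d^{-1/2}e^{-(m+d)\eta^2}$. Comparing this with (A.1), we obtain
$$
\Psi^*\ge\frac m2-\frac12\log\binom{m+d}d-(m+d)\eta^2. \tag{A.2}
$$

**Step 4** (*The residuals*). Put $\xi_k:=\omega_k-P_k(x^*,y^*)$ and $a:=\sum_k\xi_ka_{s_k}$. We have
$$
\tfrac12\sum_k\xi_k^2\le\Psi^*\le\Psi(0,0)=m/2 .
$$
Minimality in $y$ gives $\sum_k\xi_kz_{s_k}=0$. Minimality in $x$ says that $a$ is a subgradient of the norm $|\cdot|$ at $x^*$. This means that $\|a\|_\infty\le1$ and $\langle x^*,a\rangle=|x^*|$. Thus (3.6) holds. Finally,
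$$
\sum_{k=1}^m\omega_k\xi_k=\sum_{k=1}^{m+d}\xi_k^2+\sum_{k=1}^{m+d}\xi_kP_k(x^*,y^*)=\sum_{k=1}^{m+d}\xi_k^2+|x^*|\ge\Psi^*,
$$
and (3.7) follows from (A.2). $\square$
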